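# THE COST OF A NEARLY EUCLIDEAN KERNEL IN MIXED EQUILIBRIUM AND OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic methods that see a monotone mixed equilibrium problem in $\mathbb R^d$ only through its resolvent, taken with a fixed step size and a fixed auxiliary kernel. The gradient of the kernel is the identity plus a $\sigma$-Lipschitz mapping that the method cannot evaluate. For $\sigma=0$, a residual $\varepsilon$ is reached in $O(d\log(1/\varepsilon))$ calls. We prove that for every $\sigma\in(0,1)$ and all small $\varepsilon$ at least $(c\,d^{-2}\log(1/\varepsilon))^d$ calls are needed. In fixed dimension, $\log^d(1/\varepsilon)$ is the exact order when $\sigma>0$ is below a threshold depending on $d$. The same holds for smooth convex minimization from gradients with relative error $\sigma$, without function values. For a common solution of the equilibrium problem and one known linear equation, the cost is exponential in $\min\{d^{1/5},\varepsilon^{-1/2}\}$, although it is $O(\varepsilon^{-2})$ for $\sigma=0$.

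*2020 Mathematics Subject Classification.* 47J25, 65Y20, 90C25, 90C33.

*Key words and phrases.* Mixed equilibrium problem, auxiliary kernel, common solution, relative error, oracle complexity.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. Given a convex function $\varphi:C\to\mathbb R$ and a monotone bifunction $\Theta:C\times C\to\mathbb R$, the mixed equilibrium problem asks for a point of
$$\Omega=\{p\in C:\ \Theta(p,y)+\varphi(y)-\varphi(p)\ge0\ \ \forall y\in C\}.$$
For a kernel $K$, a mapping $\eta:C\times C\to H$ and $r>0$, the resolvent $u=S_rx\in C$ is defined by
$$\Theta(u,y)+\varphi(y)-\varphi(u)+\tfrac1r\langle K'(u)-K'(x),\eta(y,u)\rangle\ge0\qquad\forall y\in C.\tag{1}$$

To find a point of $\Omega$ that is also fixed by finitely many nonexpansive mappings, Ceng and Yao [2] combined $S_r$ with a contraction $f$ and the associated $W$-mappings $W_n$. Zhang and Chen [16] added a variational inequality for an inverse-strongly monotone mapping $A$ and considered
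$$u_n=S_{r_n}x_n,\qquad x_{n+1}=\alpha_nf(W_nx_n)+\beta_nx_n+\gamma_nW_nP_C(u_n-\lambda_nAu_n).\tag{2}$$
Their theorem assumes that $S_{r_n}$ is firmly nonexpansive and that $\mu\ge\lambda\nu$. Here $\mu$ is the modulus of strong convexity of $K$, and $\lambda,\nu$ are Lipschitz constants of $\eta$ and $K'$. For $\eta(y,u)=y-u$ the inequality forces $K'(x)-K'(y)=\mu(x-y)$, so only the Euclidean resolvent is covered.

Scheme (2) uses the kernel only through the values of the resolvent. We ask whether any method with this feature remains efficient when the kernel is merely close to the Euclidean one. We take $H=\mathbb R^d$, $\eta(y,u)=y-u$ and a constant step size, as in [2] and as allowed in [16]. We suppose that $K'-I$ is $\sigma$-Lipschitz with $0<\sigma<1$, so that $\nu/\mu$ may be arbitrarily close to $1$. For deterministic methods the answer is negative.

1. Reaching $\|x-S_rx\|\le\varepsilon$ takes at least a constant times $\log^d(1/\varepsilon)$ calls in fixed dimension. For $\sigma\le(30\sqrt d)^{-d-1}$, a nested bisection attains this order. For no $\sigma>0$ is there a bound polynomial in $d$ and $\log(1/\varepsilon)$ (Theorem 3.2).
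2. The same is true of smooth convex minimization from gradients with a fixed relative error, when function values are unavailable. Thus the polynomial complexity of cutting-plane methods does not survive any fixed relative error (Corollary 3.3).
3. For the common solution problem addressed by (2), there is not even a bound polynomial in $d$ and $1/\varepsilon$. This holds with $A=0$ and a single nonexpansive mapping, the projection onto a known hyperplane (Theorem 3.4).

Fixed points of Euclidean nonexpansive mappings can be approximated in residual with $O(d\log(1/\varepsilon))$ evaluations [8], and polynomially many evaluations suffice in known $\ell_p$ norms [3, 6]. The exponential lower bounds of Hirsch, Papadimitriou and Vavasis [7] concern general Lipschitz mappings, whereas our mappings are resolvents of monotone problems and their Picard iterates converge. Relative gradient errors go back to Polyak [11], and Vasin et al. [14] give recent dimension-free guarantees for particular methods. The lower bounds of Singer and Vondrák [12] concern erroneous function values. We know of no earlier superpolynomial lower bound in the models considered here.

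We use the resisting oracle technique of Nemirovsky and Yudin [10]. Forcing nested binary searches is also the idea of the two-dimensional lower bound for Tarski fixed points in [5]. Hiding a direction by concentration of measure is a standard device, used for example in [12].

Our lower bounds are worst-case statements, with a hard problem that depends on the method and on $\varepsilon$. They do not cover randomized methods or methods that vary $r$.

## 2. Preliminaries

From now on $H=\mathbb R^d$, $0\in C$, and $\varphi$ is convex and lower semicontinuous. The bifunction satisfies $\Theta(x,x)=0$ and the conditions of [2, 16]:

(H1) $\Theta(x,y)+\Theta(y,x)\le0$;

(H2) $\Theta(\cdot,y)$ is concave and upper semicontinuous;

(H3) $\Theta(x,\cdot)$ is convex.

For $0\le\sigma<1$, a *$\sigma$-kernel* is a function $K=\frac12\|\cdot\|^2+G$ on $\mathbb R^d$ such that $\nabla G$ is $\sigma$-Lipschitz. We put $\eta(y,u)=y-u$. After rescaling $\Theta$ and $\varphi$ we may take $r=1$, and we write $S=S_1$. The resolvent for $G=0$ is denoted by $S^0$.

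A *problem of class $(C,\sigma)$* is such a triple $(\Theta,\varphi,K)$ for which $\Omega$ contains a point of norm at most $2$. A *method* knows $C,\sigma,\varepsilon$. It chooses points $x_1,x_2,\ldots\in C$, and finally an output in $C$, each as an arbitrary function of the exact values $Sx_t$ already received. A task *needs $N$ calls* if every method that performs it on all problems under consideration makes at least $N$ calls on one of them.

By [2] (see [16, Lemma 2.1]), $S$ is single-valued, its fixed point set $F(S)$ is $\Omega$, and $S^0$ is firmly nonexpansive. The coercivity hypothesis required there follows from (H1), because $\Theta(z,\cdot)+\varphi$ has an affine minorant and $K'$ is strongly monotone.

**Lemma 2.1.** *For $x\in C$ and $p\in\Omega$,*
$$\|Sx-S^0x\|\le\sigma\|x-Sx\|,\qquad\langle K'(x)-K'(Sx),Sx-p\rangle\ge0.$$

*Proof.* Let $u=Sx$ and $u^0=S^0x$. Test the inequality defining each of these points at the other, add, and use (H1). This gives $\|u-u^0\|^2\le\langle\nabla G(u)-\nabla G(x),u^0-u\rangle$ and hence the first claim. For the second, put $y=p$ in (1) and use (H1). □

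**Remark 2.2.** Lemma 2.1 yields the following standard upper bounds, with constants depending on $\sigma$.

(a) Each step of $x_{n+1}=Sx_n$ decreases the Bregman distance to $p$ by at least $\frac{1-\sigma}2\|x_n-Sx_n\|^2$; see [4]. So $O(\varepsilon^{-2})$ calls give a residual at most $\varepsilon$, in any dimension.

(b) Suppose that $K'$ can be evaluated, as it can when $\sigma=0$. As in [13], each call gives a half-space containing $\Omega$ at distance at least $\frac{1-\sigma}{1+\sigma}\|x-Sx\|$ from $x$. For $C=\mathbb R^d$, the center of gravity method [10] therefore uses $O(d\log(1/\varepsilon))$ calls. Alternating projections onto these half-spaces and onto a known closed convex subset of $C$ that meets $\Omega$ solve the common problem in $O(\varepsilon^{-2})$ calls. Thus it is essential to our lower bounds that the method, like (2), does not evaluate $K'$.

**Lemma 2.3** (Wells [15])**.** *Let $X\subset\mathbb R^d$ be finite and $M>0$. Suppose that $G:X\to\mathbb R$ and $h:X\to\mathbb R^d$ satisfy, for all $p,q\in X$,*
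$$G(q)-G(p)-\tfrac12\langle h(p)+h(q),q-p\rangle\le\tfrac M4\|q-p\|^2-\tfrac1{4M}\|h(q)-h(p)\|^2.$$
*Then $G$ extends to a function on $\mathbb R^d$ whose gradient is $M$-Lipschitz and equals $h$ on $X$.*

The next lemma shows that a single kernel can absorb finitely many small relative errors.

**Lemma 2.4.** *Let $0<\gamma\le1/(100N)$, and let $V,e:\mathbb R^d\to\mathbb R^d$ be $\gamma$-Lipschitz with $\|e(x)\|\le\gamma\|V(x)\|$ for all $x$. For any $x_1,\dots,x_N$ there is a function $G$ with $224N^4\gamma$-Lipschitz gradient such that*
$$\nabla G(x_t)-\nabla G(x_t-V(x_t))=e(x_t),\qquad t=1,\dots,N.$$

*Proof.* Indices with $V(x_t)=0$ impose no condition, and we discard them. Put $U=I-V$, let $B_t$ be the closed ball of radius $\|V(x_t)\|/4$ about $x_t$, and set
$$\chi(x)=\max_t\bigl(1-4\|x-x_t\|/\|V(x_t)\|\bigr)_+.$$
Since $\|V(Ux)-V(x)\|\le\gamma\|V(x)\|$, we have for $1\le n\le N$
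$$\|V(U^nx)-V(x)\|\le0.02\|V(x)\|,\qquad\|U^nx-x\|\ge0.98\|V(x)\|,\qquad\operatorname{Lip}U^n\le1.02.\tag{3}$$
On $B_t$ the ratio $\|V(x)\|/\|V(x_t)\|$ differs from $1$ by at most $\gamma/4$. By (3), no two of the points $x,Ux,\dots,U^Nx$ lie in the same $B_t$. Hence $\prod_{i=0}^N\chi(U^ix)=0$, and the function
$$h(x)=\sum_{n=0}^{N-1}e(U^nx)\prod_{i=0}^n\chi(U^ix)$$
satisfies $h(x)=\chi(x)\bigl(e(x)+h(Ux)\bigr)$. In particular, $h(x_t)-h(Ux_t)=e(x_t)$.

Near a zero of $V$ we have $h=0$. At any other point $x$, (3) bounds the pointwise Lipschitz constant of $\chi\circ U^i$ by $5/\|V(x)\|$. It also gives $\|e(U^nx)\|\le1.02\gamma\|V(x)\|$. So each summand has pointwise Lipschitz constant at most $7N\gamma$, and $h$ is $L$-Lipschitz with $L=7N^2\gamma$.

Let $X$ consist of the points $x_t$ and $Ux_t$, and take a Euclidean minimum spanning tree of $X$. Define $G$ on $X$ so that $G(q)-G(p)=\frac12\langle h(p)+h(q),q-p\rangle$ on each edge. For arbitrary $p,q\in X$, the tree path joining them has fewer than $2N$ edges, each of length at most $\|p-q\|$. Summing along it gives
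$$\bigl|G(q)-G(p)-\tfrac12\langle h(p)+h(q),q-p\rangle\bigr|\le4N^2L\|p-q\|^2.$$
Lemma 2.3 now applies with $M=32N^2L=224N^4\gamma$. □

The following is a finite version of Krauss's representation of monotone operators by saddle functions [9].

**Lemma 2.5.** *Let finitely many pairs $(u_t,a_t)$ satisfy $\langle a_t-a_s,u_t-u_s\rangle\ge0$. There is a continuous $\Theta:\mathbb R^d\times\mathbb R^d\to\mathbb R$, vanishing on the diagonal and satisfying (H1)–(H3), with $\Theta(u_t,y)\ge\langle a_t,y-u_t\rangle$ for all $t$ and $y$.*

*Proof.* With $R=\max_t\|a_t\|$ and $\alpha$ ranging over probability vectors, put
$$\Theta_0(x,y)=\max_\alpha\Bigl\{\sum_t\alpha_t\langle a_t,y-u_t\rangle-R\Bigl\|x-\sum_t\alpha_tu_t\Bigr\|\Bigr\}.$$
This function is continuous and convex in $y$. It is concave in $x$, since the expression in braces is jointly concave in $(\alpha,x)$. If $\alpha$ and $\beta$ are maximizers for $(x,y)$ and $(y,x)$, then
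$$\Theta_0(x,y)+\Theta_0(y,x)\le-\sum_{t,s}\alpha_t\beta_s\langle a_t-a_s,u_t-u_s\rangle\le0.$$
Therefore $\Theta(x,y)=\frac12(\Theta_0(x,y)-\Theta_0(y,x))\ge\Theta_0(x,y)$ has all the required properties. □

Our last lemma is combinatorial. Fix an integer $k\ge2$ and put $\theta=3^{-k}/8$. Write $\xi_{<i}=(\xi_1,\dots,\xi_{i-1})$. A function on $\mathbb R^0$ is a constant.

**Lemma 2.6.** *For each $j\ge1$ there is a rule that receives up to $k^j$ points of $\mathbb R^j$, one at a time, and after each point updates $C^2$ functions $g_i:\mathbb R^{i-1}\to\mathbb R$, $1\le i\le j$. At all times,*
$$|g_i|\le\tfrac12,\qquad\|Dg_i\|\le\theta^{-2i},\qquad\|D^2g_i\|\le3\theta^{-4i}.\tag{4}$$
*For each received point $\xi$ there are $l\in\{1,\dots,j\}$ and $s\in\{-1,1\}$ such that, from the update at $\xi$ onward, every $\zeta$ with $\|\zeta-\xi\|\le\theta^{2j+1}$ has these properties:*

*(a) the values $g_i(\zeta_{<i})$ with $l<i\le j$ never change;*

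*(b) $s(\zeta_l-g_l(\zeta_{<l}))\ge2\theta$.*

*Proof.* We use induction on $j$. Put $\varrho=\theta^{2j}$ and $b(z)=(1-\|z\|^2)_+^3$, so that $\|Db\|\le2$ and $\|D^2b\|\le6$. Initially $g_j=0$. Call $z=\xi_{<j}$ the *base* of $\xi$. Give each received point the label
$$n=1+\max\{\text{labels of earlier points with base within }2\varrho\text{ of }z\},\qquad\max\emptyset=0.$$

If $n\le k$, choose $s=\pm1$ with $s(\xi_j-g_j(z))\ge0$, and subtract the bump $s3^{-n}b((\cdot-z)/\varrho)$ from $g_j$.

If $n>k$, leave $g_j$ unchanged. In this case pass $z$ to the rule for $j-1$, unless a previously passed base lies within $4k\varrho$ of $z$. This case does not occur for $j=1$.

Bumps with equal labels have disjoint supports. Since $\sum_{n\ge1}3^{-n}=\frac12$, this proves (4) for $g_j$.

A point with label greater than $k$ ends a chain of $k+1$ received points whose consecutive bases are within $2\varrho$. Passed bases are more than $4k\varrho$ apart, so their chains are disjoint. Hence at most $k^j/(k+1)<k^{j-1}$ bases are passed, and the induction hypothesis applies.

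Suppose that $\xi$ has label $n\le k$. Later bumps that do not vanish at $z$ have distinct labels greater than $n$. Thus, from this time onward,
$$s(\xi_j-g_j(z))\ge3^{-n}-\sum_{n'>n}3^{-n'}\ge4\theta.$$
Moving $\xi$ by at most $\theta\varrho$ changes the left side by at most $2\theta$. So (b) holds with $l=j$, and (a) is void.

Suppose that $n>k$. Every later point with base within $2\varrho$ of $z$ also has label greater than $k$. Hence $g_j$ never changes within distance $\varrho$ of $z$. Moreover, some passed base $z'$ lies within $4k\varrho$ of $z$. Since $4k\varrho+\theta\varrho\le\theta^{2j-1}$, the index and sign belonging to $z'$ also serve for $\xi$. □

## 3. Main results

We first construct a convex function with $d$ nested valleys. The slope along a valley is hidden until its floor has been located. Lemma 2.6 forces the floor to be located anew after each substantial move along the valley.

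**Proposition 3.1.** *Let $d\ge1$ and $k\ge2$ be integers, $0<\sigma<1$, and $\delta=\sigma^{5d}e^{-75d^2k}$. There is a rule that answers up to $N=k^d$ successive points $x_t\in\mathbb R^d$ by vectors $v_t$, with the following property. Whenever the sequence ends, there are a $\sigma$-kernel $K$ and a convex function $\varphi$, with $1$-Lipschitz gradient and a minimizer in the unit ball, such that for all $t$, with $u_t=x_t-v_t$:*

*(i) $\|v_t-\nabla\varphi(x_t)\|\le\sigma\|\nabla\varphi(x_t)\|$;*

*(ii) $K'(x_t)-K'(u_t)=\nabla\varphi(u_t)$;*

*(iii) the vectors $v_t$, $\nabla\varphi(x_t)$ and $\nabla\varphi(u_t)$ all have norm greater than $\delta$.*

*Proof.* Put
$$\Lambda=5\theta^{-4d},\qquad Q=\theta^{-4d-3}/\sigma,\qquad\delta_0=Q^{-3d-2}.$$
Since $\theta\le1/72$, we have $Q\ge1000\Lambda/\theta$. Since $\ln(1/\theta)\le2.14k$ and $(3d+2)(4d+3)\le35d^2$, we have $\delta_0\ge\delta$.

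*Step 1: the function.* Let $g_1,\dots,g_d$ be any functions satisfying (4). Fix an odd $C^2$ function $\psi$ that is the identity on $[-1,1]$ and constant on $[2,\infty)$, with $0\le\psi'\le1$ and $|\psi''|\le2$. Apply it to vectors coordinatewise, and set $\hat g_i(\xi)=g_i(\psi(\xi)_{<i})$. By the chain rule,
$$\|D\hat g_i\|\le\Lambda,\qquad|D^2\hat g_i(\xi)[w,w]|\le\Lambda\sum_{l<i,\ |\xi_l|\le2}w_l^2.\tag{5}$$
Let
$$\rho(t)=\max_{|s|\le1}\bigl(st-\tfrac\theta2s^2\bigr),\qquad q(t)=\tfrac14\sqrt{1+t^2}.$$
Then $\rho'$ is $1/\theta$-Lipschitz, $|\rho'|\le1$, and $\rho'(t)=\operatorname{sign}t$ for $|t|\ge\theta$. Also $|q'|\le\frac14$, $0<q''\le\frac14$, and $q''\ge\frac1{45}$ on $[-2,2]$.

For $x\in\mathbb R^d$, let $\xi_i$ be $Q^{2i}$ times its $i$-th coordinate. Put $t_i=\xi_i-\hat g_i(\xi)$ and
$$\varphi(x)=\delta_0\sum_{i=1}^dQ^{-i}\bigl(\rho(t_i)+q(\xi_i)\bigr).$$
Thus $\varphi/\delta_0$ is the maximum over $s\in[-1,1]^d$ of
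$$\sum_iQ^{-i}\bigl(s_i\xi_i-s_i\hat g_i(\xi)-\tfrac\theta2s_i^2+q(\xi_i)\bigr).$$
Each of these functions is convex by (5), because $Q^{-l}/45\ge\Lambda\sum_{i>l}Q^{-i}$. So $\varphi$ is convex. Its partial derivatives are $\partial_i\varphi=\delta_0Q^ia_i$, where
$$a_i=\rho'(t_i)+q'(\xi_i)-\sum_{l>i}Q^{i-l}\rho'(t_l)\frac{\partial\hat g_l}{\partial\xi_i}.\tag{6}$$
The last sum has absolute value at most $2\Lambda/Q\le\frac14$. Hence
$$|a_i|\le\tfrac32,\qquad\text{and}\qquad|a_i|\ge\tfrac12\ \text{ if }|t_i|\ge\theta.\tag{7}$$
The function $\varphi$ is coercive. At a minimizer, (7) gives $|t_i|<\theta$ and so $|\xi_i|\le1$ for all $i$. The minimizer therefore lies in the unit ball.

*Step 2: the masked gradient.* Define $V=(V_1,\dots,V_d)$ by
$$V_i=c_i\,\partial_i\varphi,\qquad c_i=\min\Bigl\{1,\ \min_{l>i}\bigl(2-|t_l|/\theta\bigr)_+\Bigr\},\qquad c_d=1.$$
As functions of $\xi$, the quantities $t_i$, $c_i$ and $a_i$ have Lipschitz constants at most $2\Lambda$, $2\Lambda/\theta$ and $3\Lambda/\theta$. So $a_i$ and $c_ia_i$ are $Q$-Lipschitz in $\xi$. In the variable $x$ this gives
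$$\operatorname{Lip}\nabla\varphi,\ \operatorname{Lip}V\le2\delta_0Q^{3d+1}=2/Q.\tag{8}$$

If all $|t_i|\le\theta$, then $V=\nabla\varphi$. Otherwise let $j$ be the largest index with $|t_j|>\theta$. Then $c_i=1$ for $i\ge j$, and (7) gives
$$\min\{\|V\|,\|\nabla\varphi\|\}\ge\tfrac12\delta_0Q^j,\qquad\|V-\nabla\varphi\|\le2\delta_0Q^{j-1}.\tag{9}$$
In both cases
$$\|V-\nabla\varphi\|\le\tfrac4Q\min\{\|V\|,\|\nabla\varphi\|\}.\tag{10}$$

*Step 3: the answers.* On receiving $x$, give $\psi(\xi)$ to the rule of Lemma 2.6 for dimension $d$. Answer with $V(x)$, computed from the updated functions $g_i$. We claim that later updates do not change this value.

Let $l$ and $s$ be given by the lemma. By (a), the values $t_i$ and $D\hat g_i(\xi)$ are final for $i>l$. By (b), $s(\psi(\xi_l)-\hat g_l(\xi))\ge2\theta$ from now on. This implies $st_l\ge2\theta$. Indeed, if $|\xi_l|>1$, then $s=\operatorname{sign}\xi_l$ and $|\xi_l|\ge|\psi(\xi_l)|$.

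Consequently $\rho'(t_l)=s$, and $c_i=0$ for $i<l$. For $i\ge l$, both $c_i$ and the expression (6) involve only final quantities. This proves the claim.

Take $\varphi$ and $V$ from the last update, so that $v_t=V(x_t)$ for every $t$. Then (10) gives (i), and (9) applies at every $x_t$.

*Step 4: the kernel.* Put $e(x)=\nabla\varphi(x-V(x))-V(x)$ and $\gamma=6/Q$. By (8) and (10), $V$ and $e$ are $\gamma$-Lipschitz and $\|e\|\le\gamma\|V\|$. Since $N\le\theta^{-d}$, we have $\gamma\le1/(100N)$ and
$$224N^4\gamma\le1344\,\theta^3\sigma\le\sigma.$$
Lemma 2.4 gives a $\sigma$-kernel with $K'(x_t)-K'(u_t)=v_t+e(x_t)=\nabla\varphi(u_t)$, which is (ii). Finally, (iii) follows from (9) and $\|\nabla\varphi(u_t)\|\ge(1-\gamma)\|v_t\|$. □

**Theorem 3.2.** *Consider the task of finding $x\in C$ with $\|x-Sx\|\le\varepsilon$ on problems of class $(C,\sigma)$, where $0<\sigma<1$ and $0<\varepsilon\le\frac12$.*

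*(1) If $C=\mathbb R^d$, $k\ge2$ is an integer and $\varepsilon\le\sigma^{5d}e^{-75d^2k}$, the task needs $k^d$ calls. This holds even when $\Theta=0$ and $\nabla\varphi$ is $1$-Lipschitz.*

*(2) If $\sigma\le\sigma_d:=(30\sqrt d)^{-d-1}$, then for every $C$ there is a method using $O(\log^d(1/\varepsilon))$ calls, with a constant depending only on $d$.*

*In particular, for $C=\mathbb R^d$ and fixed $0<\sigma\le\sigma_d$, the optimal number of calls has exact order $\log^d(1/\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* (1) Answer the calls $x_t$ by the points $u_t$ of Proposition 3.1, until the method stops or has made $k^d$ calls. If it stops earlier, give its output to the rule as one more point. By (ii) and convexity, $u_t=Sx_t$ for the problem $(0,\varphi,K)$. The method therefore behaves in the same way on this problem. By (iii), an output produced after fewer than $k^d$ calls has residual greater than $\varepsilon$.

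(2) Let $B=I-S^0P_C$ and $v(x)=x-SP_Cx$. The mapping $B$ is monotone and $2$-Lipschitz, and it has a zero $p$ with $\|p\|\le2$. Since $SP_Cx\in C$, we have $\|P_Cx-SP_Cx\|\le\|v(x)\|$. Thus Lemma 2.1 gives
$$\|v(x)-Bx\|\le\sigma_d\|v(x)\|.\tag{11}$$
The method stops and outputs $P_Cx$ as soon as a call gives $\|v(x)\|\le\varepsilon$. Suppose that this never happens.

Put $\tau_j=(30\sqrt d)^j\sigma_d$. Let $P\subset[-3,3]^d$ be a product of closed intervals, at most $j$ of which have positive length, and let $N_P$ denote its normal cone. We describe a recursive procedure that finds
$$x\in P,\quad n\in N_P(x)\qquad\text{with}\qquad\|v(x)+n\|\le\tau_j\|v(x)\|.\tag{12}$$
For $j=0$ one call suffices, with $n=-v(x)$.

Let $j\ge1$. For the analysis, fix $x^*\in P$ with $-Bx^*\in N_P(x^*)$. Such a point exists by compactness and continuity, and monotonicity gives $\langle Bx,x-x^*\rangle\ge0$ on $P$. The procedure maintains a box $D$ with $x^*\in D\subset P$, starting from $D=P$.

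Let the longest side of $D$ have length $\ell$ and direction $i$. Apply the procedure for $j-1$ to the section of $P\cap(D+[-\ell,\ell]^d)$ on which the $i$-th coordinate is the midpoint of that side. It returns $x$ and $n$. By (11) and $\|x-x^*\|\le2\sqrt d\,\ell$,
$$\langle n,x-x^*\rangle\le\langle Bx+n,x-x^*\rangle\le\gamma\ell,\qquad\gamma:=4\sqrt d\,\tau_{j-1}\|v(x)\|.$$
Each term $n_l(x_l-x_l^*)$ with $l\ne i$ is nonnegative. Let $E$ be the set of $l\ne i$ for which $n_le_l\notin N_P(x)$, where $e_l$ is the coordinate vector. For $l\in E$, the coordinate $x_l$ lies at distance $\ell$ from the $l$-th side of $D$. Hence
$$n_i(x_i-x_i^*)+\ell\sum_{l\in E}|n_l|\le\gamma\ell.\tag{13}$$

If $|n_i|>4\gamma$, then (13) gives $\operatorname{sign}(n_i)(x_i-x_i^*)<\ell/4$. We remove the excluded quarter of the $i$-th side of $D$ and repeat.

If $|n_i|\le4\gamma$, then (13) and $|x_i-x_i^*|\le\ell/2$ give $\sum_{l\in E}|n_l|\le3\gamma$. Setting the coordinates of $n$ in $E\cup\{i\}$ to zero produces $n'\in N_P(x)$ with
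$$\|v(x)+n'\|\le\tau_{j-1}\|v(x)\|+7\gamma\le\tau_j\|v(x)\|,$$
and we return $x,n'$.

Once $\ell\le\sigma_d\varepsilon/(2\sqrt d)$, we instead evaluate $v$ at all vertices of $D$. One vertex $x$ lies on every face of $P$ containing $x^*$, so $-Bx^*\in N_P(x)$. Moreover,
$$\|v(x)-Bx^*\|\le\sigma_d\|v(x)\|+2\sqrt d\,\ell\le2\sigma_d\|v(x)\|.$$
Thus (12) is achieved at some vertex by taking for $n$ the projection of $-v(x)$ onto $N_P(x)$.

Each level makes $O_d(\log(1/\varepsilon))$ recursive calls and at most $2^d$ further evaluations. Hence we obtain (12) for $P=[-3,3]^d$ and $j=d$ after $O_d(\log^d(1/\varepsilon))$ calls. Since $p\in[-2,2]^d$,
$$\|n\|\le\langle n,x-p\rangle\le\langle Bx+n,x-p\rangle\le10\sqrt d\,\tau_d\|v(x)\|.$$
With (12) this gives $\|v(x)\|\le\frac{11}{30}\|v(x)\|$, a contradiction. So the method has stopped within the stated number of calls. □

Taking $k=2$ shows that $2^d$ calls are needed already when $\ln(1/\varepsilon)=150d^2+5d\ln(1/\sigma)$. This excludes a bound polynomial in $d$ and $\log(1/\varepsilon)$ even for $\sigma=e^{-d}$.

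**Corollary 3.3.** *Let $\varphi$ range over convex functions on $\mathbb R^d$ with $1$-Lipschitz gradient and a minimizer in the unit ball. Suppose that a call at $x$ returns only a vector $v$ with $\|v-\nabla\varphi(x)\|\le\sigma\|\nabla\varphi(x)\|$, where $0<\sigma<1$. For an integer $k\ge2$ and $\varepsilon\le\sigma^{5d}e^{-75d^2k}$, a deterministic method needs $k^d$ calls to guarantee $\|\nabla\varphi(x)\|\le\varepsilon$, and likewise to guarantee $\varphi(x)-\min\varphi\le\varepsilon^2/2$. For fixed $d$ and $0<\sigma\le\sigma_d/2$, both tasks have complexity of exact order $\log^d(1/\varepsilon)$.*

*Proof.* The lower bounds follow as above from Proposition 3.1(i), (iii) and the inequality $\varphi(x)-\min\varphi\ge\frac12\|\nabla\varphi(x)\|^2$. If $\sigma\le\sigma_d/2$, then (11) holds with $B=\nabla\varphi$. The preceding method, run with a tolerance $\varepsilon'$, finds $x\in[-3,3]^d$ with $\|\nabla\varphi(x)\|\le2\varepsilon'$. Then $\varphi(x)-\min\varphi\le10\sqrt d\,\varepsilon'$. □

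By Remark 2.2(a), the equilibrium problem alone is easy at moderate accuracy. The common solution problem is not.

**Theorem 3.4.** *For each $\sigma\in(0,1)$ there is $c=c(\sigma)$ with the following property. Let $m\ge1$ be an integer, and assume that either*

*(a) $d\ge cm^5$ and $\varepsilon\le1/(cm^2)$, or*

*(b) $d\ge3\cdot2^m$ and $\varepsilon\le10^{-5}\sigma$.*

*Write $z=(x,y,w)\in\mathbb R^n\times\mathbb R\times\mathbb R^m$ with $n=d-m-1$, and let*
$$C=\{z:\|x\|\le1\},\qquad T(x,y,w)=(x,0,w).$$
*Consider the problems of class $(C,\sigma)$ for which $\Omega\cap F(T)$ contains a point of norm at most $2$. Then finding $z\in C$ with $\|z-Sz\|\le\varepsilon$ and $\|z-Tz\|\le\varepsilon$ needs $2^m$ calls.*

*Proof.* We use Proposition 3.1 in dimension $m$ with $k=2$, and put $L=\ln(1/\delta)=150m^2+5m\ln(1/\sigma)$. Let
$$\beta=\frac\sigma{225},\qquad\omega=\begin{cases}\beta/(128L)&\text{in case (a)},\\1/4&\text{in case (b)},\end{cases}\qquad Y=\frac{\beta\omega}{32},\qquad J=\frac{4L}Y.$$
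In case (a) we have $J\omega^2=1$, and we choose $c$ so large that
$$\varepsilon\le Y/2,\qquad n>2\omega^{-2}\ln2^{m+1}.\tag{14}$$
In case (b) we have $\varepsilon\le Y/2$ and $n>2^m$.

*Step 1: the answers.* Let
$$a(v)=\exp\bigl(-v-(J-1)(v-Y)_+\bigr).$$
The function $v\mapsto v-a(v)$ is an increasing bijection of $\mathbb R$. We answer $z_t=(x_t,y_t,w_t)$ by $u_t=(x_t,y_t^+,w_t^+)\in C$. Here $y_t^+-a(y_t^+)=y_t$, and $w_t-w_t^+$ is the answer of Proposition 3.1 to $w_t$. As before, an output produced after fewer than $2^m$ calls is treated as one more point.

None of these points meets both tolerances. Indeed, suppose that $|y_t|\le Y/2$. If $y_t^+>Y$, then $y_t^+-y_t>Y/2$. If $y_t^+\le Y$, then $y_t^+-y_t=a(y_t^+)\ge e^{-Y}>Y/2$. It remains to find an admissible problem with $Sz_t=u_t$ for all $t$.

*Step 2: the kernel.* In case (a), choose a unit vector $p\in\mathbb R^n$ such that $s_t=\langle x_t,p\rangle$ satisfies $|s_t|\le\omega$ for all $t$. This is possible by (14), since each inequality fails on a part of the sphere of normalized measure at most $2e^{-n\omega^2/2}$ [1]. In case (b), choose a unit vector $p$ with all $s_t=0$.

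Let $f$ and $\frac12\|w\|^2+G(w)$ be the convex function and the kernel given by Proposition 3.1. Let $w^*$ be a minimizer of $f$ in the unit ball. Put $b(s)=\beta\cos(2\omega-s)$, $h=\arctan$, and
$$K(z)=\tfrac12\|z\|^2+b(\langle x,p\rangle)\,h(y)+G(w).$$
The middle term does not involve $w$ and has Hessian of norm at most $3\beta$. So $K$ is a $\sigma$-kernel.

For $v\in\mathbb R$ write
$$a=a(v),\qquad y=v-a,\qquad D=h(v)-h(y),\qquad E=h'(v)-h'(y),$$
and define the planar field
$$M(s,v)=(M_1,M_2)=\bigl(-b'(s)D,\ -a-b(s)E\bigr).$$
By Proposition 3.1(ii),
$$A_t:=K'(z_t)-K'(u_t)=\bigl(M_1(s_t,y_t^+)\,p,\ M_2(s_t,y_t^+),\ \nabla f(w_t^+)\bigr).\tag{15}$$

*Step 3: the pairs $(u_t,A_t)$ are monotonically related.* We have $|h''|\le h'\le1$ and $|h'''|\le2$. In particular, $|E|\le D\le a$.

Every $\zeta\in[y,v]$ satisfies $|\zeta|\le|y|+1$, since either $a\le1$ or $v<0$. Thus $h'(\zeta)\ge h'(y)/3$, and so $ah'(y)\le3D$. For $|s|\le\omega$ we also have
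$$\beta\omega/2\le b'(s)\le3\beta\omega,\qquad-b''(s)\ge\beta/2.$$
For $v\ne Y$ let $j=-a'(v)/a(v)\in\{1,J\}$, so that $dy/dv=1+ja$. On the strip $|s|\le\omega$,
$$\begin{aligned}
\partial_sM_1&=-b''D\ge\beta D/2,\\
\partial_vM_2&=ja-b\bigl(h''(v)-h''(y)-jah''(y)\bigr)\ge ja/2,\\
|\partial_vM_1+\partial_sM_2|&=|b'|\,|2E-jah'(y)|\le15j\beta\omega D.
\end{aligned}$$
In case (a) we have $225j\beta\omega^2\le1$, and therefore
$$(\partial_vM_1+\partial_sM_2)^2\le j\beta D^2\le4\,\partial_sM_1\,\partial_vM_2.$$
So the continuous, piecewise smooth field $M$ is monotone on the strip. In case (b) it is monotone on the line $s=0$, because $\partial_vM_2\ge0$. In both cases, (15) and the convexity of $f$ give $\langle A_t-A_{t'},u_t-u_{t'}\rangle\ge0$.

*Step 4: a common solution can be added.* We claim that for $|s|\le\omega$,
$$\langle M(s,v),(s-1,v)\rangle=b'(s)D(1-s)+M_2v\ge-\delta^2.\tag{16}$$
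The first term is nonnegative, and $-2a\le M_2\le0$. This settles the case $v\le0$.

If $0<v\le2Y$, then $[y,v]\subset[-1,1]$, so $D\ge a/2$. The first term is then at least $a\beta\omega/8=4aY\ge2av$.

If $v>2Y$, then
$$2av\le2ve^{-v}e^{-(J-1)Y}\le e^{-JY/2}=\delta^2.$$
This proves (16).

Since $f$ is convex with $1$-Lipschitz gradient, Proposition 3.1(iii) gives
$$\langle\nabla f(w_t^+),w_t^+-w^*\rangle\ge\|\nabla f(w_t^+)\|^2>\delta^2.$$
Put $z^*=(p,0,w^*)$. Adding the last inequality to (16) yields $\langle A_t,u_t-z^*\rangle\ge0$ for all $t$.

Apply Lemma 2.5 to the pairs $(u_t,A_t)$ together with $(z^*,0)$, restrict $\Theta$ to $C\times C$, and take $\varphi=0$. Then $\Theta(z^*,\cdot)\ge0$, so $z^*\in\Omega\cap F(T)$, and $\|z^*\|\le2$. Also
$$\Theta(u_t,z)+\langle K'(u_t)-K'(z_t),z-u_t\rangle\ge0\qquad\forall z\in C,$$
so $Sz_t=u_t$. By Step 1, the method either makes $2^m$ calls on this problem or fails on it. □

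Case (a) excludes any bound polynomial in $d$ and $1/\varepsilon$; we do not claim that its exponents are optimal. Case (b) shows that for every $\sigma>0$ there is a fixed accuracy at which no dimension-free bound exists.
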